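# Adaptive Model Selection at the Ideal Complexity

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Complexity regularization, oracle inequality, empirical cover, hold-out, posterior sampling, minimax lower bound.

## Abstract

A prediction rule is to be chosen from model classes $\mathcal F_1,\mathcal F_2,\ldots$ using $n$ independent observations and an arbitrary bounded loss. Let $L_k^*$ be the least risk in $\mathcal F_k$, and let $D_k$ be the expected maximal deviation of risk from empirical risk in that class. The number $D_k$ is the ideal complexity penalty, but it depends on the unknown distribution. Penalties based on empirical covers or Rademacher averages replace it by an upper bound.

For every $\eta\in(0,1]$ we construct an estimate whose expected risk is at most
$$\inf_k\left[L_k^*+(1+\eta)D_k+C\log(2k)\left(\frac1{\sqrt n}+\frac1{\eta^2n}\right)\right].$$
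Thus the leading constant can be lowered to $1+n^{-1/4}$ while the remainder stays of order $n^{-1/2}$. At the same leading constant the hold-out has a remainder of order $n^{-3/8}$.

A lower bound shows that the exponent $1/4$ cannot be improved. For all $\eta\le n^{-1/4}$ we determine the optimal remainder up to a universal factor, including its dependence on the number of classes.

## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $Z=(X,Y)\in\mathbb R^d\times\mathbb R$ with unknown distribution $P$. Fix a measurable loss $\ell:\mathbb R\times\mathbb R\to[0,1]$. A prediction rule $f:\mathbb R^d\to\mathbb R$ has error function $h_f(x,y)=\ell(f(x),y)$. Its risk and empirical risk are
$$L(f)=\mathbf Eh_f(Z),\qquad \widehat L_n(f)=\frac1n\sum_{i=1}^nh_f(Z_i).$$
Given model classes $\mathcal F_1,\mathcal F_2,\ldots$, write
$$L_k^*=\inf_{f\in\mathcal F_k}L(f),\qquad \mathcal H_k=\{h_f:f\in\mathcal F_k\},\qquad \lambda_k=\log(2k).$$
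The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

### 1.1 Complexity of a model class

The amount by which empirical risk may understate risk in a class $\mathcal F$ is measured by
$$D_n(\mathcal F)=\mathbf E\sup_{f\in\mathcal F}\big[L(f)-\widehat L_n(f)\big].$$
If these numbers were known, one could minimize empirical risk with the penalty $D_n(\mathcal F_k)+\sqrt{\lambda_k/n}$. By the bounded differences inequality and a union bound, the resulting estimate would satisfy
$$\mathbf EL(g_n)\le\inf_k\left[L_k^*+D_n(\mathcal F_k)+C\sqrt{\lambda_k/n}\right].\tag{1}$$
This paper asks how close one can come to (1) when the complexities are unknown.

### 1.2 Adaptive model selection

Let $N(Z_1^n,r,\mathcal H_k)$ be the covering number of $\mathcal H_k$ at radius $r$ in the empirical $L_1$ distance, and put
$$\bar r_n^{(k)}=\inf\left\{r:r\ge\sqrt{\frac{8\log\mathbf EN(Z_1^n,r/2,\mathcal H_k)}n}\right\}\vee\sqrt{\frac8n}.$$
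The main theorem of Lugosi and Nobel (1999) provides an estimate such that
$$\mathbf EL(g_n)\le\inf_k\left[L_k^*+13.66\,\bar r_{n/2}^{(k)}+5.2\sqrt{\frac{\log k}n}\right].\tag{2}$$

Koltchinskii (2001) and Bartlett, Boucheron and Lugosi (2002) replaced the covering radius by a Rademacher average, and Fromont (2007) studied bootstrap penalties. These methods rest on symmetrization, which loses a constant factor. For example, in classification with purely random labels the usual Rademacher bound on $D_n(\mathcal F_k)$ equals $2D_n(\mathcal F_k)$. The localized complexities of Lugosi and Wegkamp (2004), Bartlett, Bousquet and Mendelson (2005) and Koltchinskii (2006) can be of smaller order, but they too enter the bounds with extra constant factors. Leading constants near one are available for structured problems, such as regression on histograms (Arlot, 2009).

For arbitrary classes, the closest approach to (1) known to us is the hold-out; see Bartlett, Boucheron and Lugosi (2002) and Arlot and Celisse (2010). One minimizes empirical risk in each class on $n-m$ observations and compares the candidates on the other $m$. Jensen's inequality gives $(n-m)D_{n-m}\le nD_n$, so a choice of $m$ proportional to $\eta n$ yields
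$$\mathbf EL(g_n)\le\inf_k\left[L_k^*+(1+\eta)D_n(\mathcal F_k)+C\sqrt{\frac{\lambda_k}{\eta n}}\right].\tag{3}$$
Here the remainder is of order $n^{-1/2}$ only if the leading constant stays away from one.

We show that this conflict can be avoided. For arbitrary classes and losses, the leading constant $1+n^{-1/4}$ is compatible with the remainder $C\lambda_k/\sqrt n$. In particular, for a fixed class of complexity $O(n^{-1/4})$, the bound (1) is attained with coefficient exactly one on $D_n(\mathcal F_k)$. Above the level $n^{-1/4}$ this is impossible in general.

### 1.3 Summary

Section 2 gives the assumptions. The estimate is defined in Section 3, and Theorem 1 bounds its risk. Section 4 states the lower bound, Theorem 2. Section 5 compares Theorem 1 with (2) and (3) and determines the optimal remainder. The two theorems are proved in Section 6.

## 2 Preliminaries and assumptions

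As in Lugosi and Nobel (1999), each $\mathcal H_k$ is assumed to have a countable subfamily of which every member of $\mathcal H_k$ is a pointwise sequential limit. By bounded convergence, passing to this subfamily changes neither $L_k^*$ nor the expected suprema considered here. We therefore take each $\mathcal F_k$ to be countable and fix an enumeration of it. Nothing else is assumed about the classes, the loss or $P$.

The upper bound also covers localized complexities. For $1\le a\le2$ define
$$D_n(\mathcal F_k,a)=\mathbf E\sup_{f\in\mathcal F_k}\Big[\big(L(f)-L_k^*\big)-a\big(\widehat L_n(f)-L_k^*\big)\Big].$$
This quantity is nonnegative, and $D_n(\mathcal F_k,1)=D_n(\mathcal F_k)$. When $a>1$, rules of large excess risk are discounted, as in the shifted and offset processes of Lecué and Mitchell (2012) and Liang, Rakhlin and Sridharan (2015).

Fix any numbers $a_k\in[1,2]$ and write $D_k=D_n(\mathcal F_k,a_k)$. The principal case is $a_k\equiv1$. A class may be listed several times with different values of $a_k$.

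Finally, fix $\eta\in(0,1]$ and put
$$\rho_k=\min\left\{\frac{\lambda_k}{\sqrt n}+\frac{\lambda_k}{\eta^2n},\ \sqrt{\frac{\lambda_k}{\eta n}}\right\},\qquad B_k(P)=L_k^*+(1+\eta)D_k+C_0\rho_k,$$
where $C_0$ is a sufficiently large universal constant. If $\eta n<8$ or $\lambda_k>\eta n$, then $B_k(P)\ge1$. We may thus assume that $\eta n\ge8$ and retain only the finitely many classes with $\lambda_k\le\eta n$.

## 3 Description of the estimate

The estimate is drawn from the union of empirical covers of the classes. The whole sample is used both to build the covers and to choose from them.

**Step 1.** Round the loss down to a multiple of $1/n$. For $t\le n$, the *pattern* of a rule at time $t$ is the vector of its rounded losses on $Z_1,\ldots,Z_t$. Go through $\mathcal F_k$ in the order of its enumeration, keeping a rule whenever its pattern has not appeared before. The rules kept form a finite ordered list $\widehat{\mathcal F}_{k,t}$, which is an empirical cover of radius $1/n$.

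**Step 2.** Form the table $\mathcal T_t$ whose row $(k,j)$ is the pattern of the $j$th member of $\widehat{\mathcal F}_{k,t}$. Only finitely many tables are possible. A *selector* $\sigma$ assigns to every possible value of $\mathcal T_n$ a probability distribution on its rows. Drawing a row from $\sigma(\mathcal T_n)$ and returning the corresponding rule defines an estimate $g^\sigma$.

**Step 3.** Let $g_n=g^\sigma$, where $\sigma$ minimizes
$$\sup_P\max_k\big[\mathbf EL(g^\sigma)-B_k(P)\big].\tag{4}$$
The selectors form a finite product of simplices, and $\mathbf EL(g^\sigma)$ is linear in $\sigma$ with coefficients in $[0,1]$. Hence a minimizer exists. It does not depend on the unknown distribution.

Two properties of the tables will be needed.

**(T1)** The table $\mathcal T_t$ is obtained from $\mathcal T_{t+1}$ by deleting the last column and then keeping, within each class, the first copy of every row. The surviving rows belong to the same rules as before. Thus $\widehat{\mathcal F}_{k,t}\subseteq\widehat{\mathcal F}_{k,t+1}$, and $\mathcal T_{t+1}$ determines the rounded loss at $Z_{t+1}$ of the $j$th member of $\widehat{\mathcal F}_{k,t}$.

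**(T2)** A permutation of $Z_1,\ldots,Z_t$ only permutes the columns of $\mathcal T_t$.

### 3.1 Performance of the estimate

**Theorem 1.** *For every $n$, every $\eta\in(0,1]$ and every distribution of $(X,Y)$,*
$$\mathbf EL(g_n)\le\inf_{k\ge1}\left[L_k^*+(1+\eta)D_k+C_0\min\left\{\frac{\lambda_k}{\sqrt n}+\frac{\lambda_k}{\eta^2n},\ \sqrt{\frac{\lambda_k}{\eta n}}\right\}\right].$$
*In particular, the choice $\eta=n^{-1/4}$ gives*
$$\mathbf EL(g_n)\le\inf_{k\ge1}\left[L_k^*+\big(1+n^{-1/4}\big)D_k+\frac{2C_0\log(2k)}{\sqrt n}\right].\tag{5}$$

**Remark 1.** The second entry of the minimum recovers the hold-out bound (3), up to the value of $C$, for all $k$ and $\eta$. The first entry is the new one.

**Remark 2.** If $D_k\le n^{-1/4}$, then (5) gives $\mathbf EL(g_n)\le L_k^*+D_k+C\lambda_k/\sqrt n$. The estimate need not be told which classes have this property.

**Remark 3.** The estimate is randomized, and the expectation includes its randomization. Like the estimate behind (2), it is not computationally practical. We have not optimized $C_0$.

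### 3.2 Discussion

The hold-out checks the entire loss of a candidate on about $\eta n$ observations. In the proof of Theorem 1 this loss is split into two parts. One part has second moment of order $D_k$, up to smaller terms, and can be checked cheaply on $\eta n$ observations. The other is a conditional expectation of the loss of a rule that does not depend on the sample. By symmetry, that part is effectively checked on all $n$ observations.

Several ingredients come from earlier work. The analysis of posterior sampling through information gain goes back to Haussler, Kearns and Schapire (1994) and Russo and Van Roy (2016). It was combined with the minimax theorem by Bubeck, Dekel, Koren and Peres (2015). Averaging over a final stretch of sample sizes is used, for example, by Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023). Lemma 2 is a one-sided relative of the contraction principle of Ledoux and Talagrand (1991).

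The improvement concerns the coefficient of the complexity and the order of the remainder. Under margin assumptions, remainders below $n^{-1/2}$ are possible (Koltchinskii, 2006), and Theorem 1 does not address that setting. We also do not know whether one estimate can serve for all $\eta$, or whether the dependence on $k$ is optimal when $\eta\gg n^{-1/4}$.

## 4 A lower bound

The next result applies to all estimates, including randomized ones and those that predict outside the model classes.

**Theorem 2.** *There are universal constants $c_1,C_1>0$ with the following property. Let $K\ge2$ and $0<\delta\le1$ satisfy $n\delta\ge C_1\log K$. Then there exist a loss with values in $[0,1]$ and finite classes $\mathcal F_1,\ldots,\mathcal F_K$ such that, for every estimate $g_n$, some distribution satisfies $L_k^*=0$ and $D_n(\mathcal F_k)\le\delta$ for all $k$, and*
$$\mathbf EL(g_n)\ge\min_kD_n(\mathcal F_k)+c_1\left(\frac{\delta^2\log K}n\right)^{1/3}.$$

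For fixed $K$, this rules out (1) as soon as $\delta\gg n^{-1/4}$.

**Remark 4.** The loss in Theorem 2 is built for the purpose. The theorem establishes optimality in the generality of (2), and leaves open whether more is possible for particular losses.

Related limits are known for estimating the risk of the empirical minimizer (Bartlett, Mendelson and Philips, 2010), for black-box evaluation of algorithms (Luo and Barber, 2024), and for cross-validation (Nachum, Urbanke and Weinberger, 2025). Theorem 2 concerns the risk of the chosen rule itself.

## 5 Applications

Throughout this section $a_k\equiv1$.

### 5.1 Covering radii

**Proposition 1.** *For every class, $D_n(\mathcal F_k)\le\frac32\bar r_n^{(k)}$. Hence the estimate with $\eta=1/3$ satisfies*
$$\mathbf EL(g_n)\le\inf_k\left[L_k^*+2\bar r_n^{(k)}+C\sqrt{\lambda_k/n}\right].$$

**Proof:** Take $r>\bar r_n^{(k)}$. Symmetrize the functions $h-1/2$, pass to an empirical cover of radius $r/2$, and apply the maximal inequality for finitely many Rademacher sums. With Jensen's inequality this gives
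$$D_n(\mathcal F_k)\le r+\sqrt{\frac{2\log\mathbf EN(Z_1^n,r/2,\mathcal H_k)}n}\le\frac{3r}2.\qquad\square$$

For fixed $k$, the covering bounds in Section 5 of Lugosi and Nobel (1999) give $\bar r_n^{(k)}=O(n^{-1/4})$ in each of the following cases:

- finite dimensional classes;
- piecewise monotone functions under absolute loss;
- unions of convex sets in the plane, when $X$ has a bounded density of bounded support;
- arbitrary classes of binary classifiers, when $X$ is a positive integer with finite mean.

In all of them the estimate of (5) achieves $\mathbf EL(g_n)\le L_k^*+D_n(\mathcal F_k)+O(n^{-1/2})$.

### 5.2 The optimal remainder

Let $r_n(K,\eta)$ be the infimum of the numbers $r$ such that, for every loss and every $K$ classes, some estimate satisfies
$$\mathbf EL(g_n)\le\min_{k\le K}\big[L_k^*+(1+\eta)D_n(\mathcal F_k)\big]+r\quad\text{for all }P.\tag{6}$$

**Corollary 1.** *If $n\ge C$, $2\le K\le e^{cn}$ and $0\le\eta\le n^{-1/4}$, then, up to universal factors,*
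$$r_n(K,\eta)\asymp\min\left\{\frac{\log K}{\eta^2n},\ \left(\frac{\log K}n\right)^{1/3}\right\}.$$

**Proof:** For $\eta>0$ the first upper bound follows from Theorem 1, since $n^{-1/2}\le1/(\eta^2n)$. For the second, apply Theorem 1 with $(\log K/n)^{1/3}$ in place of $\eta$ and use $D_n\le1$.

For the lower bound take $\delta=\min\{1,(c_1/2)^3\log K/(\eta^3n)\}$. The assumptions give $n\delta\ge C_1\log K$, so Theorem 2 yields
$$r_n(K,\eta)\ge c_1\left(\frac{\delta^2\log K}n\right)^{1/3}-\eta\delta\ge\frac{c_1}2\left(\frac{\delta^2\log K}n\right)^{1/3}.\qquad\square$$

Both features of (5) are therefore necessary. If $\eta=o(n^{-1/4})$, a remainder of order $n^{-1/2}$ is impossible even for two classes. If $\eta=n^{-1/4}$ and $\log K\le n^{1/4}$, the remainder must grow linearly in $\log K$.

### 5.3 Comparison with the hold-out

A *hold-out procedure with split $m$* computes one candidate in each class from the first $n-m$ observations. It then chooses among them using only their losses on the last $m$. The next result shows that the gap between (3) and Theorem 1 is not an artifact of the analysis.

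**Proposition 2.** *Let $1\le m<n$. If a hold-out procedure with split $m$ satisfies (6) for the zero-one loss and all pairs of finite classes, then*
$$r\ge c\min\{(\eta n)^{-1/2},\,n^{-1/3}\}.$$
*In particular, $r\ge cn^{-3/8}$ when $\eta=n^{-1/4}$.*

**Proof:** First let the two classes consist of the constant rules $0$ and $1$, respectively, and let $Y$ be Bernoulli with mean $1/2\pm1/(8\sqrt m)$. Both complexities vanish. By Pinsker's inequality, the two laws of the last $m$ observations are at total variation distance at most $1/2$. Hence $r\ge c/\sqrt m$.

Next let both classes consist of all maps from $\{1,\ldots,n\}$ to $\{1,\ldots,M\}$. Let $X$ be uniform and $Y=s(X)$, where $s$ is a uniformly chosen map. The maximal deviation is the fraction of unobserved points, so $D_n=(1-1/n)^n\ge1/4$. With probability tending to one as $M\to\infty$, both candidates err at every point absent from the first $n-m$ observations. The expected risk is then at least
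$$(1-1/n)^{n-m}-o(1)\ge(1+m/n)D_n-o(1).$$
Thus either $m\le2\eta n$ or $r\ge m/(8n)$. Combine this with $r\ge c/\sqrt m$. $\square$

## 6 Proofs

Write $Pu=\int u\,dP$, and put $\omega(x)=e^{-x}-1+x$.

**Lemma 1.** *If $x\in\mathbb R$, $|y|\le1$ and $0<\gamma\le1$, then $xy\le\omega(x)/\gamma+\gamma y^2$.*

**Proof:** For $z\le1$ one has $\sup_x[xz-\omega(x)]=z+(1-z)\log(1-z)\le z^2$. Take $z=\gamma y$. $\square$

For $t\le n$ define
$$G_t(u)=\frac1n\sum_{i=1}^t\big(Pu-u(Z_i)\big).$$

**Lemma 2.** *Let $P$ be a distribution on a finite set, and let $\mathcal U$ be a compact family of functions from that set to $[-1,1]$. Let $A:\mathcal U\to\mathbb R$ be continuous, and let $\phi:[-1,1]\to[-1,1]$ be nondecreasing and $1$-Lipschitz. Then*
$$\mathbf E\sup_{u\in\mathcal U}[A(u)+G_t(\phi\circ u)]\le\mathbf E\sup_{u\in\mathcal U}[A(u)+G_t(u)]+\frac2{\sqrt n}.$$

**Proof:** Extend the sample to an infinite sequence, and let $N$ be an independent Poisson variable with mean $t$. Then
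$$\widetilde G(u):=\frac1n\Big(tPu-\sum_{i\le N}u(Z_i)\Big)=\sum_z\xi_zu(z),$$
where the $\xi_z$ are independent and centered. If $|u|\le1$, then $|\widetilde G(u)-G_t(u)|\le|N-t|/n$, and this bound has mean at most $n^{-1/2}$. It therefore suffices to prove the inequality for $\widetilde G$ without the last term.

We remove $\phi$ from one coordinate $z$ at a time. Condition on the other variables and absorb their contribution into $A$. Let $u_0$ maximize $A$. For each $u$,
$$\phi(u(z))-\phi(u_0(z))=\tau\,(u(z)-u_0(z))\quad\text{for some }\tau\in[0,1].$$
Consequently
$$\begin{aligned}A(u)+\xi_z\big(\phi(u(z))-\phi(u_0(z))\big)&\le\max\big\{A(u_0),\ A(u)+\xi_z(u(z)-u_0(z))\big\}\\&\le\sup_{u'}\big[A(u')+\xi_z(u'(z)-u_0(z))\big].\end{aligned}$$
Take the supremum over $u$ and integrate over $\xi_z$. The terms involving $u_0$ have mean zero. $\square$

The next lemma is the main step.

**Lemma 3.** *Suppose the loss takes values in $\{0,1/n,\ldots,1\}$. Let $(P,\kappa)$ be a random pair, consisting of a distribution and a retained class index, that takes finitely many values. Given this pair, let the sample be drawn from $P$. Then some selector $\sigma$ satisfies*
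$$\mathbf EL(g^\sigma)\le\mathbf E\big[L_\kappa^*+(1+\eta)D_\kappa+C\rho_\kappa\big].$$

**Proof:** For each value of $(P,\kappa)$ fix $h\in\mathcal H_\kappa$ with $Ph\le L_\kappa^*+1/n$. Put $m=\lfloor\eta n/8\rfloor$, so that $\eta n/16\le m\le n/8$. Sums over $t$ will run from $n-m$ to $n-1$.

*The selector.* Let $(\kappa,J_t)$ be the row of $\mathcal T_t$ that contains the pattern of $h$. Choose $t$ uniformly from $\{n-m,\ldots,n-1\}$. Draw a row from the conditional law of $(\kappa,J_t)$ given $\mathcal T_t$, and return the corresponding rule. By (T1) this defines a selector $\sigma$.

Let $h_{k,t,j}$ be the error function of the $j$th member of $\widehat{\mathcal F}_{k,t}$, and set
$$w_{k,t}=\mathbf P\{\kappa=k\mid\mathcal T_t\},\qquad \bar h_{k,t}=\sum_j\mathbf P\{J_t=j\mid\mathcal T_t,\kappa=k\}\,h_{k,t,j}.$$
When $w_{k,t}=0$, take $\bar h_{k,t}=h_{k,t,1}$. The function $\bar h_{k,t}$ is determined by $Z_1^t$ and lies in the convex hull of $\mathcal H_k$. Moreover,
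$$\mathbf EL(g^\sigma)=\frac1m\sum_t\sum_k\mathbf E\big[w_{k,t}\,\bar h_{k,t}(Z_{t+1})\big].\tag{7}$$

Fix $k$ with $p_k=\mathbf P\{\kappa=k\}>0$. Write $\mathbf E_k$ for expectation given $\kappa=k$, and abbreviate $w_t=w_{k,t}$, $\bar h_t=\bar h_{k,t}$ and $a=a_k$. By (T1), $\bar h_t(Z_{t+1})$ is a function of $\mathcal T_{t+1}$. Since $h(Z_i)$ is an entry of row $(\kappa,J_t)$,
$$\bar h_t(Z_i)=\mathbf E_k[h(Z_i)\mid\mathcal T_t],\qquad i\le t.\tag{8}$$

*Information about the index.* Given $\kappa=k$, the weights $w_t$ are almost surely positive. Put
$$W_t=-\log w_t\ge0,\qquad I_t=W_t-W_{t+1},\qquad b_k=1+\log(1/p_k).$$
We have $\mathbf E_ke^{W_t}\le1/p_k$. By Markov's inequality, $W_t$ exceeds $\log(1/p_k)+x$ with conditional probability at most $e^{-x}$. Hence
$$\mathbf E_kW_t\le b_k,\qquad(\mathbf E_kW_t^2)^{1/2}\le2b_k.\tag{9}$$
If $\zeta\ge0$ is a function of $\mathcal T_{t+1}$, then
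$$\mathbf E[w_t\zeta]\ge\mathbf E\big[w_t\zeta\,\mathbf 1\{w_{t+1}>0\}\big]=p_k\mathbf E_k[e^{-I_t}\zeta].\tag{10}$$
As $\mathbf Ew_t=p_k$, the choice $\zeta=1$ gives $\mathbf E_ke^{-I_t}\le1$. Therefore
$$\sum_t\mathbf E_k\omega(I_t)\le\sum_t\mathbf E_kI_t\le b_k.\tag{11}$$
Now take $\zeta=1-\bar h_t(Z_{t+1})$ in (10) and use $e^{-x}\ge1-x$. This shows that the contribution of $k$ to (7) is at most
$$p_k\left(\frac1m\sum_t\mathbf E_kP\bar h_t+Q_k\right),\qquad Q_k=\frac1m\sum_t\mathbf E_k\big[I_t\,(1-\bar h_t(Z_{t+1}))\big].\tag{12}$$

*The risk when the index is known.* Put $u_t=\bar h_t-h$ and $\bar D=\mathbf E_kD_k+1/n$. For fixed $(P,k)$ let $\mathcal U=\operatorname{conv}(\mathcal H_k)-h$. By the definition of $D_k$,
$$\mathbf E\sup_{u\in\mathcal U}\big[aG_n(u)-(a-1)Pu\big]=D_k+(a-1)(Ph-L_k^*).$$
Since $G_t(u)$ is the conditional mean of $G_n(u)$ given $Z_1^t$, Jensen's inequality gives, still for fixed $(P,k)$,
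$$\mathbf E\sup_{u\in\mathcal U}\big[aG_t(u)-(a-1)Pu\big]\le D_k+1/n.\tag{13}$$
By (8), $\mathbf E_ku_t(Z_i)=0$ for $i\le t$, so
$$\mathbf E_kG_t(u_t)=\frac tn\,\mathbf E_kPu_t.\tag{14}$$
Insert $u_t$ in (13) and average over $P$. This gives $(1-a(n-t)/n)\,\mathbf E_kPu_t\le\bar D$, and thus
$$\mathbf E_kPu_t\le(1+4m/n)\bar D\le(1+\eta/2)\bar D.\tag{15}$$

*The effect of an observation on its own loss.* Let
$$V_t=\bar h_{t+1}(Z_{t+1})-\bar h_t(Z_{t+1})\in[-1,1].$$
By (8), (T2) and exchangeability, the number $e_t=\mathbf E_ku_t(Z_i)^2\in[0,1]$ is the same for all $i\le t$. The variable $\bar h_{t+1}(Z_{t+1})$ is the conditional mean of $h(Z_{t+1})$ given $\mathcal T_{t+1}$, and $\bar h_t(Z_{t+1})$ is a function of that table. Orthogonality therefore gives
$$\mathbf E_kPu_t^2=\mathbf E_ku_t(Z_{t+1})^2=e_{t+1}+\mathbf E_kV_t^2.$$
Equivalently,
$$\mathbf E_kV_t^2=e_t-e_{t+1}+\frac nt\,\mathbf E_kG_t(u_t^2).\tag{16}$$

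Let $\phi(x)=(x^2+2x)/4$, which is nondecreasing and $1$-Lipschitz on $[-1,1]$. For fixed $(P,k)$, apply Lemma 2 with $A(u)=-(1-1/a)Pu$. The lemma applies to the convex hull of any finite part of $\mathcal H_k$, shifted by $h$, because those functions are constant on the cells of one finite partition. It extends to $\mathcal U$ by monotone convergence. Together with (13) and (15), it yields
$$\mathbf E_kG_t(\phi\circ u_t)\le\frac{\bar D}a+\Big(1-\frac1a\Big)\mathbf E_kPu_t+\frac2{\sqrt n}\le2\bar D+\frac2{\sqrt n}.$$
By the choice of $h$ we have $Pu_t\ge-1/n$, so (14) gives $\mathbf E_kG_t(u_t)\ge-1/n$. Since $x^2=4\phi(x)-2x$, it follows that $\mathbf E_kG_t(u_t^2)\le8\bar D+10/\sqrt n$. Summing (16) and using $n/t\le8/7$, we obtain
$$\frac1m\sum_t\mathbf E_kV_t^2\le\frac1m+10\bar D+\frac{12}{\sqrt n}.\tag{17}$$

*The cost of not knowing the index.* The variable $I_t$ is a function of $\mathcal T_{t+1}$. Hence (8), applied at time $t+1$, gives
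$$\mathbf E_k[I_t(1-\bar h_t(Z_{t+1}))]=\mathbf E_k[I_tV_t]+\mathbf E_k[I_t(1-Ph)]+\mathbf E_k[I_t(Ph-h(Z_{t+1}))].\tag{18}$$
For the first term, use Lemma 1 with $\gamma=\eta/20$, followed by (11) and (17):
$$\frac1m\sum_t\mathbf E_k[I_tV_t]\le\frac{20b_k}{\eta m}+\frac\eta2\bar D+\frac1m+\frac1{\sqrt n}.$$
The second term of (18) telescopes. Its sum over $t$ is at most $\mathbf E_kW_{n-m}\le b_k$.

In the third term, $W_t$ contributes nothing, since $Z_{t+1}$ is independent of $Z_1^t$ given $(P,\kappa)$. By (T2) and exchangeability, $W_{t+1}$ is a symmetric function of $Z_1,\ldots,Z_{t+1}$. The third term therefore equals
$$\mathbf E_k\big[W_{t+1}(h(Z_{t+1})-Ph)\big]=\mathbf E_k\left[W_{t+1}\cdot\frac1{t+1}\sum_{i=1}^{t+1}(h(Z_i)-Ph)\right].$$
By the Cauchy–Schwarz inequality and (9), this is at most $b_k/\sqrt{t+1}$. Altogether,
$$Q_k\le\frac\eta2\bar D+Cb_k\left(\frac1{\sqrt n}+\frac1{\eta^2n}\right).$$

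Alternatively, apply Lemma 1 directly to the definition of $Q_k$, with $\gamma=\min\{1,\sqrt{b_k/m}\}$. By (11), $Q_k\le2\sqrt{b_k/m}+b_k/m$. The two bounds give
$$Q_k\le\frac\eta2\bar D+C\Psi(b_k),\qquad\Psi(x)=\min\left\{\frac x{\sqrt n}+\frac x{\eta^2n},\ \sqrt{\frac x{\eta n}}+\frac x{\eta n}\right\}.\tag{19}$$

*Summation over the classes.* From (7), (12), (15) and (19),
$$\mathbf EL(g^\sigma)\le\mathbf E[L_\kappa^*+(1+\eta)D_\kappa]+\frac3n+C\sum_kp_k\Psi(b_k).$$
The function $\Psi$ is increasing and concave with $\Psi(0)=0$, so it is subadditive. The inequality $1+\log x\le x$ gives $b_k\le2\lambda_k+1/(2k^2p_k)$. By Jensen's inequality and $\sum_k1/(2k^2)\le1$,
$$\sum_kp_k\Psi(b_k)\le2\sum_kp_k\Psi(\lambda_k)+\Psi(1)\le4\sum_kp_k\Psi(\lambda_k).$$
For every retained class, $\Psi(\lambda_k)\le2\rho_k$ and $1/n\le2\rho_k$. This proves the lemma. $\square$

**Proof of Theorem 1:** Rounding the loss changes each risk by at most $1/n$ and each $D_k$ by at most $3/n$. These errors are absorbed by $C_0\rho_k$. Lemma 3 thus shows that, for every finitely supported law on pairs $(P,k)$, some selector makes the average of $\mathbf EL(g^\sigma)-B_k(P)$ nonpositive.

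By the finite dimensional minimax theorem, any finitely many of the closed sets
$$\{\sigma:\mathbf EL(g^\sigma)\le B_k(P)\}$$
have a common point. The set of selectors is compact, so all of them have a common point. The minimum of (4) is therefore at most zero. For the discarded classes the bound is trivial. $\square$

The proof of Theorem 2 combines a sparse mixture, of the kind used in signal detection (Ingster, 1997), with a device resembling the check vectors of Rabin and Ben-Or (1989). The device prevents an estimate from claiming knowledge of points it has not seen.

**Proof of Theorem 2:** Put
$$\nu=n\delta,\qquad\epsilon=\left(\frac{\log K}{20000\,\nu}\right)^{1/3},\qquad m=4\nu\epsilon,\qquad\beta=m^{-1/2}.$$
If $C_1$ is large enough, then $\epsilon\le1/16$, $m^2\ge100\nu$ and $\beta<1$. Let $R$ be an integer that will tend to infinity with all these quantities fixed. The notation $o(1)$ refers to this limit.

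*The distributions.* Let $\mathcal V=\{-1,1\}^R$ and $M=4^R$. A *key* is a matrix with rows indexed by $\mathcal V$, with $M$ columns, and with entries in $\{1,\ldots,M\}$. For $\theta\in\{0,1\}^R$, let $\mu_\theta$ be the product law on $\mathcal V$ whose $j$th coordinate has mean $\beta\theta_j$.

A distribution is specified by vectors $\theta^1,\ldots,\theta^K$ and keys $s^1,\ldots,s^K$. Set $X=0$. With probability $1-\delta$, the response $Y$ is blank. Otherwise it consists of $K$ independent records. Record $k$ contains a point $v\sim\mu_{\theta^k}$, an independent uniform column index $\alpha$, and row $v$ and column $\alpha$ of $s^k$.

*The loss.* A prediction is a pair $(k,x)$, where $x$ is a key. There are finitely many responses and predictions, so both can be coded as real numbers. Unused real numbers are read as a fixed response or prediction. Let $\mathcal F_k$ consist of the constant rules $(k,x)$.

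For $A\subseteq\mathcal V$ and $r\ge0$ define
$$\Lambda_j(A)=\prod_{v'\in A}(1+\beta v'_j),\qquad\psi(r)=\epsilon\min\left\{1,\frac{(r-\nu+2m)_+}m\right\},$$
$$\Gamma(A,v)=\frac12-\psi(|A|)+\frac18\operatorname{sgn}\Big(\sum_{j=1}^Rv_j\Lambda_j(A)\Big),$$
with $\operatorname{sgn}0=0$. Then $1/4\le\Gamma\le1$, and $\psi$ is nondecreasing with Lipschitz constant $1/(4\nu)$.

The loss of $(k,x)$ is zero if $Y$ is blank, or if row $v$ of $x$ equals the row reported in record $k$. Otherwise the loss is $\Gamma(A,v)$, where $A$ is the set of positions at which column $\alpha$ of $x$ agrees with the reported column. The prediction $(k,s^k)$ has risk zero, and every risk is at most $\delta$. Thus $L_k^*=0$ and $D_n(\mathcal F_k)\le\delta$ for all $k$.

Let $N$ be the number of nonblank observations, and let $S^k$ be the set of points $v$ in their $k$th records. Every atom of $\mu_\theta$ has mass at most $((1+\beta)/2)^R$. Hence $|S^k|=N$ with probability $1-o(1)$, uniformly in the parameters.

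*The complexity of $\mathcal F_k$ when $\theta^k=0$.* Suppose that $|S^k|=N$, and that $x$ agrees with $s^k$ on exactly $r$ of the rows indexed by $S^k$. Then $|A|\ge r$ for every column. The point $v$ is symmetric and independent of $\alpha$, so the sign in $\Gamma$ has mean zero. For $f=(k,x)$ it follows that
$$L(f)\le\delta\Big(\frac12-\psi(r)\Big),\qquad\widehat L_n(f)\ge\frac{N-r}{4n}\ge\delta\big(\psi(N)-\psi(r)\big).$$
The maximal deviation is therefore at most $\delta(1/2-\psi(N))$. By Chebyshev's inequality, $\mathbf P\{N<\nu-m\}\le0.01$. Hence
$$D_n(\mathcal F_k)\le\delta\Big(\frac12-0.99\,\epsilon\Big)+o(1)\quad\text{whenever }\theta^k=0.\tag{20}$$

*The priors.* Put
$$q=16\epsilon\beta^{-1}(1+\beta^2)^{-(\nu-2m)/2},\qquad p=q/\sqrt R,$$
and take $R$ so large that $p\le1/2$. Under the prior $\Pi_0$, the keys are uniform, the variables $\theta_j^k$ are Bernoulli with mean $p$, and all are independent. The prior $\Pi_k$ differs from $\Pi_0$ only in that $\theta^k=0$. Let $\mathbb Q_k$ be the law of the sample under $\Pi_k$. Write $(\hat k,\hat x)$ for the prediction $g_n(0)$.

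*The risk of an estimate under $\Pi_k$.* Consider the pair $(v,\alpha)$ in record $\hat k$ of a new nonblank observation. With probability $1-o(1)$, we have $v\notin S^{\hat k}$ and column $\alpha$ of $s^{\hat k}$ has not been reported in the sample. Given the sample and the estimate, the entries of $s^{\hat k}$ outside the reported rows and columns are uniform. The chance that $\hat x$ matches any such entry in column $\alpha$ is at most $2^R/M=o(1)$.

Thus, with probability $1-o(1)$, we have $A\subseteq S^{\hat k}$ and $v\notin A$. In that case row $v$ of $\hat x$ is wrong and the loss is $\Gamma(A\cap S^{\hat k},v)$. Given the parameters, the sample and the estimate, $v$ is independent of $A$. Therefore
$$\mathbf EL(g_n)\ge\delta\,\mathbf EU_{\hat k}-o(1),\qquad U_l=\min_{A\subseteq S^l}\int\Gamma(A,v)\,d\mu_{\theta^l}(v).\tag{21}$$
By symmetry of $\mu_0$, we have $U_k\ge1/2-\epsilon$.

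Now let $l\ne k$. Condition on the positions of the nonblank observations and fix any $r$ of them. Let $\Lambda_j$ be the product of $1+\beta v'_j$ over the points $v'$ in their $l$th records. The pairs $(\theta_j^l,\Lambda_j)$ are independent and identically distributed, $0\le\Lambda_j\le2^n$, and
$$\mathbf E[\Lambda_j\mid\theta_j^l=1]=\mathbf E[\Lambda_j^2\mid\theta_j^l=0]=(1+\beta^2)^r.$$
For $v\sim\mu_{\theta^l}$, the conditional mean and variance of $R^{-1/2}\sum_jv_j\Lambda_j$ are
$$\frac\beta{\sqrt R}\sum_j\theta_j^l\Lambda_j\qquad\text{and}\qquad\frac1R\sum_j\Lambda_j^2(1-\beta^2\theta_j^l).$$
By Chebyshev's inequality, they converge in probability to $\beta q(1+\beta^2)^r$ and $(1+\beta^2)^r$. The summands are bounded by $2^n/\sqrt R$. By the Berry–Esseen theorem, the conditional mean of the sign converges in probability to
$$2\Phi\big(\beta q(1+\beta^2)^{r/2}\big)-1,$$
where $\Phi$ is the standard normal distribution function.

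This limit is nonnegative. If $\psi(r)>0$, then $r>\nu-2m$, and the limit is at least $2\Phi(16\epsilon)-1\ge8\epsilon\ge8\psi(r)$. There are at most $2^n$ subsets to consider, so $(1/2-U_l)_+\to0$ in probability. It follows from (21) that, under $\Pi_k$,
$$\mathbf EL(g_n)\ge\delta\Big(\frac12-\epsilon\,\mathbb Q_k\{\hat k=k\}\Big)-o(1).\tag{22}$$

*The index cannot be identified.* Given the positions of the nonblank observations, $\mathbb Q_k$ and $\mathbb Q_0$ differ only through the law of the points in the $k$th records. With $\Lambda_j$ now the product over all $N$ of these points,
$$\frac{d\mathbb Q_0}{d\mathbb Q_k}=\prod_{j=1}^R\big(1+p(\Lambda_j-1)\big).$$
Under $\mathbb Q_k$ and given $N$, the variable $\Lambda_j$ has mean $1$ and second moment $(1+\beta^2)^N$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,
$$\mathrm{KL}(\mathbb Q_k\|\mathbb Q_0)\le Rp^2\,\mathbf E(1+\beta^2)^N\le q^2e^{\nu/m}.$$
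Using $\log(1+1/m)\ge1/m-1/(2m^2)$, we find
$$q^2e^{\nu/m}\le256\,\epsilon^2m\,e^{2+\nu/(2m^2)}\le8000\,\nu\epsilon^3=0.4\log K.$$

Let $\pi=K^{-1}\sum_k\mathbb Q_k\{\hat k=k\}$. The corresponding average under $\mathbb Q_0$ is $1/K$. Data processing and convexity of relative entropy give
$$\pi\log K-H(\pi)\le0.4\log K,$$
where $H$ is the binary entropy. As $H(0.9)<0.47\log2$, this forces $\pi<0.9$.

Choose $k$ with $\mathbb Q_k\{\hat k=k\}<0.9$. By (20) and (22), the average of $\mathbf EL(g_n)-D_n(\mathcal F_k)$ under $\Pi_k$ is at least $0.09\,\delta\epsilon-o(1)$. The error terms do not depend on the estimate, so one sufficiently large $R$ makes this at least $0.08\,\delta\epsilon$ for every estimate. Some distribution in the support of $\Pi_k$ attains at least the average. Since $\delta\epsilon=20000^{-1/3}(\delta^2\log K/n)^{1/3}$, the theorem follows. $\square$
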